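# A Short Proof of the Stability Theorem for a General Form of Variational Inequalities

Claude

*Autonomous unpublished manuscript*

Der Stabilitätssatz von Lê Văn Chóng für Variationsungleichungen in reflexiven Banach-Räumen wird unter seinen ursprünglichen Monotonie-, Konkavitäts-, Stetigkeits- und Beschränktheitsvoraussetzungen kurz bewiesen. Benutzt werden nur die schwache Kompaktheit der Kugeln, das Prinzip der gleichmäßigen Beschränktheit und eine Trennung im $\mathbf R^n$.

Даётся короткое доказательство теоремы Ле Ван Чонга об устойчивости вариационных неравенств в рефлексивных банаховых пространствах при её исходных предположениях о монотонности, вогнутости, непрерывности и ограниченности. Используются лишь слабая компактность шаров, принцип равномерной ограниченности и отделимость в $\mathbf R^n$.

A short proof is given of Lê Văn Chóng's stability theorem for variational inequalities in reflexive Banach spaces, under its original monotonicity, concavity, continuity and boundedness assumptions. It uses only the weak compactness of balls, the uniform boundedness principle and one separation in $\mathbf R^n$.

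## 1. Introduction

When the data of a solvable problem are slightly changed, do solutions still exist, and do they stay near the old ones? For the problem

$$
\begin{cases}\text{Find } x\in C \text{ such that}\\ f(x,y,t)\le 0 \text{ for all } y\in C\end{cases}\tag{$\mathrm P_t$}
$$

with a parameter $t$, CHÓNG [4: Theorem 2.2] answered both questions affirmatively. He assumed that $f$ is monotone, concave in $y$ and suitably semicontinuous, and that a certain level set satisfies boundedness conditions. His proof passes through an equivalence theorem and five lemmas. Three of the lemmas are quoted, among them the existence theorem of MOSCO [12]. Related stability questions were studied later by BIANCHI and PINI [3] and HE [7].

Existence theorems of Mosco's type are usually derived from the Knaster–Kuratowski–Mazurkiewicz principle. For convex sets this principle has elementary proofs by induction on the number of sets, see GRANAS and LASSONDE [6], LASSONDE [9] and BEN-EL-MECHAIEKH [1].

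The present paper proves Chóng's theorem in full, without any form of that principle and without quoting any result on variational inequalities or set-valued mappings. One finite covering argument, used twice, gives both the local boundedness of the level sets and the upper semicontinuity of the solution set. In one of the three cases of the theorem, the uniform boundedness principle replaces its first use. Solvability comes from a single separation.

The individual devices are classical, and the contribution lies in reducing the theorem to them. The covering argument is the usual one for closed mappings into compact spaces (BERGE [2]). Cutting a convex level set by a sphere is familiar in finite dimensions (compare HOGAN [8]), and a sequential form of it occurs in [4: Lemma 2.1]. The separation is that of VILLE's theorem of the alternative [13]. Summing the monotonicity inequalities with weights is standard for finite monotone systems (compare MINTY [10], DEBRUNNER and FLOR [5]). The passage to the limit along a segment is Minty's device [11], in the form of [12: Lemma 3.1].

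In what follows, $X$ is a real reflexive Banach space with dual $X^*$, the set $C\subset X$ is closed and convex, $T$ is a metric space, $t^0\in T$, and $f:C\times C\times T\to\mathbf R$. Topological terms in $X$ refer to the weak topology, and $C\times T$ carries the product topology. Balls and boundedness refer to the norm. The proof of the main theorem uses three textbook facts:

- **(F1)** Closed balls in $X$ are compact.
- **(F2)** A sequence in $X$ is bounded if every $l\in X^*$ is bounded on it.
- **(F3)** If $P,Q\subset\mathbf R^n$ are disjoint non-empty convex sets, $P$ compact and $Q$ closed, then $\max_{p\in P}\langle q,p\rangle<\inf_{u\in Q}\langle q,u\rangle$ for some $q\in\mathbf R^n$.

## 2. Definitions and main results

The terminology is that of [4]. A function $g:C\times C\to\mathbf R$ is *monotone* if $g(x,x)\le0$ and $g(x,y)+g(y,x)\ge0$ for all $x,y\in C$. In particular, $g(x,x)=0$. It is *hemicontinuous* if $\lambda\mapsto g(x+\lambda(y-x),y)$ is lower semicontinuous on $[0,1]$ for all $x,y\in C$.

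A mapping $\Gamma:T\to2^X$ is *upper semicontinuous at* $t^0$ if every open set containing $\Gamma(t^0)$ contains $\Gamma(t)$ for all $t$ near $t^0$. We write $\Gamma(U)=\bigcup_{t\in U}\Gamma(t)$.

Let $S(t)$ be the solution set of $(\mathrm P_t)$. The problem is *stable at* $t^0$ if $S(t)$ is non-empty, convex and compact for all $t$ near $t^0$, and $S$ is upper semicontinuous at $t^0$.

**Assumption 2.1:** For all $x\in C$ and $t\in T$, the function $f(\cdot,\cdot,t)$ is monotone and hemicontinuous, $f(x,\cdot,t)$ is concave, and $f(x,\cdot,\cdot)$ is upper semicontinuous on $C\times T$.

**Assumption 2.2:** For some $y_0\in C$, the level set $N(t)=\{x\in C:f(y_0,x,t)\ge0\}$ is bounded at $t=t^0$.

**Theorem 2.1** (CHÓNG [4: Theorem 2.2]): *Under Assumptions* 2.1 *and* 2.2, *each of the following conditions implies that* $(\mathrm P_t)$ *is stable at* $t^0$:

(i) *$N(U)$ is bounded for some neighbourhood $U$ of $t^0$.*

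(ii) *$N$ is upper semicontinuous at $t^0$.*

(iii) *$\Omega\cap N(V)$ is bounded for some open set $\Omega\supset N(t^0)$ and some neighbourhood $V$ of $t^0$.*

For $Y\subset C$ put

$$H(Y,t)=\{x\in C:f(y,x,t)\ge0\text{ for all }y\in Y\}.$$

Under Assumption 2.1 these sets are closed and convex, and $y_0\in N(t)=H(\{y_0\},t)$. We need two lemmas, both under Assumption 2.1.

**Lemma 2.1:** *If $\Omega\supset H(Y,t^0)$ is open and $B$ is a closed ball, then $H(Y,t)\cap B\subset\Omega$ for all $t$ near $t^0$.*

**Lemma 2.2:** *If $N(t)$ is bounded, then $S(t)=H(C,t)$, and this set is non-empty, convex and compact.*

Proof of Lemma 2.1: The set $K=(C\cap B)\setminus\Omega$ is compact by (F1). Each $x\in K$ satisfies $f(y,x,t^0)<0$ for some $y\in Y$. By upper semicontinuity, $f(y,\cdot,\cdot)<0$ on a neighbourhood $O_x\times V_x$ of $(x,t^0)$. Finitely many $O_x$ cover $K$. For $t$ in the intersection of the corresponding $V_x$, the set $H(Y,t)$ misses $K$ ∎

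Proof of Lemma 2.2: We omit $t$ from the notation. Monotonicity gives $S\subset H(C)$. Conversely, let $x\in H(C)$, $y\in C$ and $z=x+\lambda(y-x)$ with $0<\lambda<1$. By concavity,

$$0=f(z,z)\ge(1-\lambda)f(z,x)+\lambda f(z,y)\ge\lambda f(z,y).$$

Thus $f(z,y)\le0$, and hemicontinuity gives $f(x,y)\le0$ as $\lambda\to0$. Hence $S=H(C)$. This is a closed convex subset of $N$, and $N$ is compact by (F1).

Suppose that $H(C)$ is empty. By the compactness of $N$, already $H(Y)$ is empty for a finite set $Y=\{y_0,\dots,y_n\}$. Put $a_j=(f(y_i,y_j))_{i=0}^n\in\mathbf R^{n+1}$. No convex combination $\sum p_ja_j$ lies in the orthant $\mathbf R^{n+1}_+$, since concavity would then give $\sum p_jy_j\in H(Y)$. So (F3) provides a vector $q$ with

$$\langle q,a_j\rangle<\inf\{\langle q,u\rangle:u\in\mathbf R^{n+1}_+\}\qquad(j=0,\dots,n).$$

This forces $q\ge0$ and $q\ne0$, and the infimum equals $0$. Therefore

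$$0>\sum_jq_j\langle q,a_j\rangle=\frac12\sum_{i,j}q_iq_j\big[f(y_i,y_j)+f(y_j,y_i)\big],$$

which contradicts monotonicity ∎

Proof of Theorem 2.1: (iii) ⇒ (i): Take a closed ball $B$ with centre $y_0$ whose boundary sphere misses the bounded set $\Omega\cap N(V)$. By Lemma 2.1 with $Y=\{y_0\}$, we have $N(t)\cap B\subset\Omega\cap N(V)$ for $t$ near $t^0$. So $N(t)$ misses the sphere too. Since $N(t)$ is convex and contains the centre, it lies in $B$.

(ii) ⇒ (i): If (i) fails, there are $t_k\to t^0$ and $x_k\in N(t_k)$ with $\|x_k\|\to\infty$. For each $l\in X^*$, the bounded set $N(t^0)$ lies in an open set $\{x:|l(x)|<c\}$. By (ii), this set contains all but finitely many $x_k$. Hence $\{x_k\}$ is bounded by (F2), a contradiction.

(i) ⇒ stability: Let $B$ be a closed ball containing $N(U)$. For $t\in U$, Lemma 2.2 shows that $S(t)=H(C,t)\subset B$ is non-empty, convex and compact. If $\Omega\supset S(t^0)$ is open, Lemma 2.1 with $Y=C$ gives $S(t)=H(C,t)\cap B\subset\Omega$ for $t$ near $t^0$ ∎

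Remark 2.1: The equivalence of (i)–(iii) under Assumptions 2.1 and 2.2, which is [4: Theorem 2.1], follows as well. Indeed, (i) gives (iii) with $\Omega=X$, and it gives (ii) by Lemma 2.1 with $Y=\{y_0\}$ and $B\supset N(U)$.

## 3. Special cases

Two further criteria of [4] can be read off from condition (iii). As there, a cone $K$ with vertex $a$ is called *pointed* if $a$ is not in the closed convex hull of $\{x\in K:\|x-a\|>1\}$.

**Proposition 3.1** ([4: Proposition 3.2 and Theorem 2.3]): *Let Assumptions* 2.1 *and* 2.2 *hold. If $X$ is finite-dimensional, or if $N(V)$ lies in a pointed cone for some neighbourhood $V$ of $t^0$, then* $(\mathrm P_t)$ *is stable at* $t^0$.

Proof: In finite dimensions, (iii) holds with a large open ball as $\Omega$.

Now let $N(V)$ lie in a pointed cone $K$ with vertex $a$. The Hahn–Banach separation theorem gives $l\in X^*$ with $l(x-a)\ge2$ whenever $x\in K$ and $\|x-a\|>1$. Applying this to $a+2(x-a)/\|x-a\|$ for $x\in K\setminus\{a\}$, we get $l(x-a)\ge\|x-a\|$ on $K$. For large $c$, the open set $\Omega=\{x:l(x-a)<c\}$ contains $N(t^0)$, and $\Omega\cap K$ is bounded. So (iii) holds ∎

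Example: In infinite dimensions, Assumptions 2.1 and 2.2 alone do not imply stability. Let $C=X=\ell^2$, $T=\{0,1,\frac12,\frac13,\dots\}$, $t^0=0$, $y_0=0$, and

$$f(x,y,t)=\varphi(x,t)-\varphi(y,t),\qquad\varphi(x,t)=\sum_{k\le1/t}x_k^2\quad(1/0=\infty).$$

The function $\varphi$ is convex and norm continuous in $x$, and continuous in $t$. It is lower semicontinuous on $C\times T$, being the supremum over $m$ of the continuous functions $\sum_{k\le\min(m,1/t)}x_k^2$. Since $N(0)=\{0\}$, both assumptions hold. However, $S(1/n)=\{x:x_1=\dots=x_n=0\}$ is not compact for any $n$.

## LITERATUR

[1] BEN-EL-MECHAIEKH, H.: Intersection theorems for closed convex sets and applications. arXiv:1501.05813 (2015).

[2] BERGE, C.: Topological Spaces. Edinburgh–London: Oliver & Boyd 1963.

[3] BIANCHI, M., and R. PINI: A note on stability for parametric equilibrium problems. Oper. Res. Lett. **31** (2003), 445–450.

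[4] LÊ VĂN CHÓNG: On the stability property for a general form of variational inequalities. Z. Anal. Anwend. **5** (1986), 437–444.

[5] DEBRUNNER, H., and P. FLOR: Ein Erweiterungssatz für monotone Mengen. Arch. Math. **15** (1964), 445–447.

[6] GRANAS, A., and M. LASSONDE: Some elementary general principles of convex analysis. Topol. Methods Nonlinear Anal. **5** (1995), 23–37.

[7] HE, Y.: Stable pseudomonotone variational inequality in reflexive Banach spaces. J. Math. Anal. Appl. **330** (2007), 352–363.

[8] HOGAN, W. W.: Point-to-set maps in mathematical programming. SIAM Review **15** (1973), 591–603.

[9] LASSONDE, M.: Convex KKM maps, monotone operators and Minty variational inequalities. arXiv:1503.06363 (2015).

[10] MINTY, G. J.: On the simultaneous solution of a certain system of linear inequalities. Proc. Amer. Math. Soc. **13** (1962), 11–12.

[11] MINTY, G. J.: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. **29** (1962), 341–346.

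[12] MOSCO, U.: Implicit variational problems and quasi variational inequalities. Lect. Notes in Math. **543** (1976), 83–156.

[13] VILLE, J.: Sur la théorie générale des jeux où intervient l'habileté des joueurs. In: É. Borel, Traité du calcul des probabilités et de ses applications, Tome IV, Fasc. 2. Paris: Gauthier-Villars 1938, 105–113.
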